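\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\large\bf Theorem}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\de}{\delta}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\centerline{\large\bf An Elementary Proof of the Semi-Circle Law}
\centerline{\large\bf for the Flip Matrix Model}
\vskip 1.5cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}
We give a short proof of the theorem of Bellissard, Magnen and Rivasseau on the
averaged density of states of the Gaussian Flip Matrix Model of size $2N$. This
density converges uniformly to Wigner's semi-circle. The correction is $O(1/N)$,
uniformly for energies at a fixed positive distance from the two band edges. The
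restriction is necessary, since at the edges the correction is of exact order
$N^{-1/4}$. The proof uses one Gaussian integration by parts, the Poincar\'e
inequality and a contour translation in a single variable.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec-intro}

\noindent The subject of this note is the averaged density of states (DOS) of
the Flip Matrix Model. We show by elementary means that, away from the band
edges, it differs from the semi-circle by $O(1/N)$ pointwise in the energy.

\noindent The model comes from the Anderson Hamiltonian in two dimensions at
weak disorder. After the Fermi circle is cut into $2N$ sectors, the potential
acts on the sectors as a Gaussian matrix \cite{Po,BMR}. A generic momentum
transfer connects two pairs of sectors, so the corresponding matrix elements
coincide. This is the {\em flip} symmetry. The zero transfer connects every
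sector to itself, so the whole diagonal is one random variable $V_0$.

\noindent Bellissard, Magnen and Rivasseau \cite{BMR} obtained the semi-circle
law with $O(1/N)$ corrections by the supersymmetric method; see also the review
\cite{DR}. Their argument compares three families of saddle points, refers to
the methods of \cite{DPS} for the integral away from the saddles, and needs a
separate expansion for quartic terms of the wrong sign. Schenker and
Schulz-Baldes \cite{SS} later proved convergence of the moments for a much
larger class of matrices. Alt \cite{Alt} proved a local law for flip symmetric
matrices with otherwise independent entries, with error
$N^{\varepsilon}/(N\eta)$ at distance $\eta$ from the real axis. Neither of
these two results states a pointwise bound on the DOS.

\noindent The present proof rests on two observations. First, the average over
$V_0$ moves the energy to distance $\eta\sim N^{-1/2}$ from the real axis at the
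cost of a constant factor. Second, at that distance the imaginary part of a
single Schwinger--Dyson equation bounds the mean square deviation of the Green's
function from its limit by $O(1/N)$. No saddle point, expansion or induction on
scales is needed.

\noindent The ingredients have precedents. A complex translation of $V_0$, of
size $N^{1/2}$, is used in \cite[Section 6]{BMR} to bound a remainder; ours has
size $2$ and is applied to the DOS itself. Integration by parts and the
Poincar\'e inequality are standard tools for resolvents \cite{KKP,PS}. The idea
of testing the self-consistent equation against a complex conjugate quantity
comes from the moment estimates of \cite{LS,HKR,BMP}. The closest of these is
\cite{BMP}, where bounds like (\ref{eq-L2}) below are derived from loop
equations for $\beta$-ensembles, on all scales. The factorization
(\ref{eq-factor}), whose second factor has a positive imaginary part, is
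familiar from work on rates of convergence such as \cite{GT}. No theorem on
random matrices from these works is used here.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Flip Matrix Model}
\label{sec-model}

\noindent Put $n=2N$ and $\la=n^{-1/2}$, and let the indices $a,b,c,d$ run over
$\{\pm1,\dots,\pm N\}$. The $n\times n$ matrix $V$ satisfies
$$
V_{ab}=\overline{V_{ba}}=V_{-b,-a}\,,\qquad V_{aa}=V_0\,.
$$
It is determined by the following independent variables: the real standard
Gaussian $V_0$, and the entries $V_{ab}$ with $0<a<|b|$ or $0<a=-b$. These
entries are centered circular complex Gaussians with $\EE|V_{ab}|^2=1$. The
Hamiltonian is $H=\la V$, and its DOS is
$$
\nu(E)=\lim_{\epsilon\to0^+}\frac1\pi\,\im\,
\EE\,\frac1n\Tr\,(H-E-i\epsilon)^{-1}\,.
$$
By the symmetry noted before (\ref{eq-means}), the normalized trace may be
replaced by any one diagonal element, as is done in \cite{BMR}. Since $V_0$
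translates the whole spectrum, $\nu$ is the convolution of a probability measure
with a Gaussian. Hence the limit exists and is continuous in $E$. Write
$$
\rho(E)=\frac1{2\pi}\sqrt{(4-E^2)_+}\,,\qquad
\ka(z)=\min\{|z-2|,|z+2|\}
$$
for the semi-circle density and the distance to the band edges. The letter $C$
denotes absolute constants.

\begin{theorem}
\label{thm-main}
For all $N\ge1$ and $E\in\RR$,
\be
\label{eq-main}
|\nu(E)-\rho(E)|\;\le\;\frac CN
\left(1+\frac1{(\ka(E)+N^{-1/2})^{3/2}}\right).
\ee
In particular $\nu\to\rho$ uniformly on $\RR$, and for each $\de>0$ the
correction is $O(1/N)$ uniformly on $\{\ka(E)\ge\de\}$. At the band edges,
\be
\label{eq-edge}
\nu(\pm2)=\frac{\Gamma(3/4)}{2\pi^{3/2}}\,N^{-1/4}+O(N^{-1/2})\,.
\ee
\end{theorem}

\noindent Theorem 2 of \cite{BMR} asserts a uniform $O(1/N)$ correction without
naming a range of energies; the saddle points are compared there inside the
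band. By (\ref{eq-edge}) and continuity, such a bound fails on any set whose
closure contains $2$ or $-2$. By (\ref{eq-main}) it holds on every other fixed
set. Thus Theorem~\ref{thm-main} gives that assertion wherever it is true.

\noindent The proof occupies the four remaining sections. Apart from Cauchy's
theorem, it uses two facts on independent real standard Gaussians $x_k$
\cite[Chapter 2]{PS}. If $F(x)$ is smooth, complex valued and bounded together
with its first derivatives, then
\be
\label{eq-gauss}
\EE[x_kF]=\EE[\partial_kF]\,,\qquad
\Var F:=\EE|F-\EE F|^2\le\sum_k\EE|\partial_kF|^2\,.
\ee

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The mean field equation}
\label{sec-meanfield}

\noindent The variable $V_0$ is set aside until Section~\ref{sec-contour}. Write
$$
H=W+\la V_0\,,\qquad W=\la\sum_kx_kB_k\,,
$$
where the $x_k$ are $\sqrt2$ times the real and imaginary parts of the
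independent off-diagonal entries of $V$. Each $B_k$ is Hermitian and has two or
four nonzero entries, of modulus $1/\sqrt2$. The $B_k$ are orthogonal for the
Hilbert--Schmidt product, and $\|B_k\|_2^2\le2$. So Bessel's inequality gives,
for every complex matrix $M$,
\be
\label{eq-bessel}
\sum_k|\Tr B_kM|^2\le2\|M\|_2^2\,.
\ee
The covariance of $W$ is
\be
\label{eq-cov}
n\,\EE[W_{ab}W_{cd}]=\sum_k(B_k)_{ab}(B_k)_{cd}
=s_{ab}\,(\de_{ad}\de_{bc}+\de_{a,-c}\de_{b,-d})\,,
\ee
with $s_{aa}=0$, $s_{a,-a}=1/2$ and $s_{ab}=1$ otherwise.

\noindent For $\eta=\im z>0$ let
$$
G=(W-z)^{-1},\qquad g=\frac1n\Tr G\,,\qquad
m=\int\frac{\rho(x)\,dx}{x-z}\,,\qquad \Delta=g-m\,.
$$
Recall that $m^2+zm+1=0$, $\im m>0$ and $|m|\le1$. Therefore
\be
\label{eq-factor}
1+zg+g^2=(z+g+m)\,\Delta\,.
\ee
The resolvent obeys $\|G\|\le1/\eta$, $\partial_kG=-\la GB_kG$ and the Ward
identities
\be
\label{eq-ward}
\sum_b|G_{ab}|^2=\sum_b|G_{ba}|^2=\frac{\im G_{aa}}\eta\,,\qquad
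\|G\|_2^2=\frac{n\im g}\eta\,.
\ee
The flip reverses matrix products and fixes $W$, so $G_{ab}=G_{-b,-a}$. In
particular $G_{-a,-a}=G_{aa}$. Together with (\ref{eq-cov}) this gives
$$
\sum_k\Tr(B_kGB_kG)=\sum_{a,b}s_{ab}\,(G_{aa}G_{bb}+G_{a,-b}G_{-b,a})
=n^2g^2+nR\,,
$$
where, with $g'=dg/dz=n^{-1}\Tr G^2$,
\be
\label{eq-R}
R=g'-\frac1n\sum_a\left(2G_{aa}^2+G_{a,-a}G_{-a,a}\right).
\ee
Indeed the double sum would equal $(\Tr G)^2+\Tr G^2$ if all the $s_{ab}$ were
$1$, and the sum in (\ref{eq-R}) corrects the terms $b=\pm a$.

\noindent Now $1+zg=n^{-1}\Tr WG=(\la/n)\sum_kx_k\Tr B_kG$. Multiply by a
function $F$ as in (\ref{eq-gauss}), integrate by parts and use
(\ref{eq-factor}). The result is the mean field equation
\be
\label{eq-SD}
\EE\big[(z+g+m)\,\Delta\,F\big]
=-\frac1n\,\EE[RF]+\frac\la n\sum_k\EE\big[\Tr(B_kG)\,\partial_kF\big]\,.
\ee
It will be used twice, with $F=\overline\Delta$ and with $F=1$.

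%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Green's function at leading order}
\label{sec-leading}

\noindent This section proves that
\be
\label{eq-L2}
X:=\big(\EE|\Delta|^2\big)^{1/2}\le\frac6{n\eta}
\qquad\mbox{whenever }\ \eta\ge\la\,.
\ee
Put $\theta=1/(n\eta)$, so that the hypothesis reads $\theta\le\eta$. Take
$F=\overline\Delta$ in (\ref{eq-SD}). Then
$\partial_kF=-(\la/n)\Tr B_k(G^*)^2$. By (\ref{eq-ward}) and (\ref{eq-R}),
$$
\frac{|R|}n\le\frac3{n^2}\|G\|_2^2=3\theta\im g\,.
$$
By the Schwarz inequality, (\ref{eq-bessel}) and (\ref{eq-ward}),
$$
\frac\la n\sum_k|\Tr(B_kG)\,\partial_kF|
\le\frac2{n^3}\,\|G\|_2\,\|G^2\|_2
\le\frac2{n^3\eta}\,\|G\|_2^2=2\theta^2\im g\,.
$$
The imaginary part of (\ref{eq-SD}) therefore yields
$$
\EE\big[(\eta+\im m+\im g)\,|\Delta|^2\big]
\le\EE\big[(3\theta|\Delta|+2\theta^2)\im g\big]
\le\EE\big[(|\Delta|^2+5\theta^2)\im g\big]\,.
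$$
The term $\EE[|\Delta|^2\im g]$ appears on both sides and cancels. Since
$\EE\im g\le\im m+X$, what remains is
$$
(\eta+\im m)\,X^2\le5\theta^2(\im m+X)\,.
$$
Divide by $\eta+\im m$, which exceeds both $\im m$ and $\theta$. This gives
$X^2\le5\theta^2+5\theta X$, hence $X\le6\theta$, which is (\ref{eq-L2}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The diagonal terms}
\label{sec-diagonal}

\noindent In this section $\eta=2\la$, so that $X\le3\la$. We show that the mean
of $\Delta$ obeys the better bound
\be
\label{eq-mean}
|\EE\Delta(z)|\le\frac Cn\left(1+\frac1{\ka(z)}\right).
\ee
With $F=1$, equation (\ref{eq-SD}) reads
\be
\label{eq-SD1}
(z+2m)\,\EE\Delta=-\EE[\Delta^2]-\frac1n\,\EE R\,.
\ee
The first term on the right is at most $9/n$ in modulus, so only $\EE R$ has to
be estimated.

\noindent Consider first the sum in (\ref{eq-R}). The covariance (\ref{eq-cov}),
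and hence the law of $W$, is invariant under the permutations of the indices
that commute with $a\mapsto-a$. These act transitively. It is also invariant
under conjugation by the diagonal matrix with entries ${\rm sign}(a)$, which
changes the sign of $G_{a,-a}$. Thus
\be
\label{eq-means}
\EE G_{aa}=\EE g\,,\qquad\EE G_{a,-a}=0\,,
\ee
and $|\EE g|\le1+3\la\le4$. Next, $\partial_kG_{ab}=-\la\Tr B_kM$ with
$M_{cd}=G_{cb}G_{ad}$. For $b=\pm a$, the Poincar\'e inequality
(\ref{eq-gauss}), followed by (\ref{eq-bessel}) and (\ref{eq-ward}), gives
$$
\Var G_{ab}\le\frac{2\la^2}{\eta^2}\,\EE\big[\im G_{aa}\,\im G_{bb}\big]
\le\frac12\,\EE|G_{aa}|^2\,.
$$
The case $b=a$ implies $\EE|G_{aa}|^2\le2|\EE g|^2\le32$. The case $b=-a$ then
implies $\EE|G_{a,-a}|^2\le16$.

\noindent Consider now the term $g'$. The function $\EE\Delta$ is holomorphic in
the upper half plane. By (\ref{eq-L2}) it is bounded by $6\la$ on the circle of
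radius $\la$ around $z$. Cauchy's estimate gives $|\EE g'-m'|\le6$, and
altogether $|\EE R|\le86+|m'|$.

\noindent Finally, the equation for $m$ implies
$$
|z+2m|^2=|z^2-4|\ge\ka(z)\,,\qquad
|m'|=\frac{|m|}{|z+2m|}\le\ka(z)^{-1/2}\,.
$$
So (\ref{eq-SD1}) gives $n\,|\EE\Delta|\le95\,\ka(z)^{-1/2}+\ka(z)^{-1}$, which
proves (\ref{eq-mean}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The contour translation}
\label{sec-contour}

\noindent It remains to average over $V_0$. Let
$\phi(t)=e^{-t^2/2}/\sqrt{2\pi}$, and introduce the smoothed semi-circle
$$
\rho_\la(E)=\int_\RR\rho(E+\la t)\,\phi(t)\,dt\,.
$$
The variable $t=-V_0$ is independent of $W$ and has density $\phi$. Moreover
$\pi^{-1}\im m(x+i\epsilon)$ tends boundedly to $\rho(x)$. Hence
$$
\nu(E)-\rho_\la(E)=\lim_{\epsilon\to0^+}\frac1\pi\,\im
\int_\RR\EE\Delta(E+i\epsilon+\la t)\,\phi(t)\,dt\,.
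$$
Since $|\EE\Delta(z)|\le2/\im z$, the integrand is holomorphic with Gaussian
decay in the strip $0\le\im t\le2$. Translate $t$ by $2i$ and then let
$\epsilon\to0$:
$$
\nu(E)-\rho_\la(E)=\frac1\pi\,\im\int_\RR\EE\Delta(z_t)\,\phi(t+2i)\,dt\,,
\qquad z_t=E+\la t+2i\la\,.
$$
Here $|\phi(t+2i)|=e^2\phi(t)$, and (\ref{eq-mean}) applies at $z_t$. From
$\ka(z_t)\ge2\la$ and $\ka(E)\le\ka(z_t)+\la(|t|+2)$ we get
$\ka(E)+\la\le(3+|t|)\,\ka(z_t)$. Consequently
\be
\label{eq-smooth}
|\nu(E)-\rho_\la(E)|\le\frac Cn\left(1+\frac1{\ka(E)+\la}\right).
\ee

\noindent The comparison of $\rho_\la$ with $\rho$ is a matter of calculus. Set
$D(u)=\rho(E+u)+\rho(E-u)-2\rho(E)$. As $\rho$ is H\"older continuous of
exponent $1/2$, we have $|D(u)|\le C|u|^{1/2}$. If $\ka(E)>0$, we also have
$|D(u)|\le Cu^2\ka(E)^{-3/2}$. For $|u|>\ka(E)/2$ this follows from the first
bound. For $|u|\le\ka(E)/2$ it follows from Taylor's formula and
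$|\rho''(x)|\le C\ka(x)^{-3/2}$. Therefore
$$
|\rho_\la(E)-\rho(E)|=\frac12\left|\int_\RR D(\la t)\,\phi(t)\,dt\right|
\le C\min\left\{\la^{1/2},\frac{\la^2}{\ka(E)^{3/2}}\right\}.
$$
The right side is at most $C\la^2(\ka(E)+\la)^{-3/2}$. Adding
(\ref{eq-smooth}) proves (\ref{eq-main}).

\noindent For the edges, use $\rho(2-u)=\pi^{-1}\sqrt{u_+}+O(|u|^{3/2})$, valid
for all real $u$. It gives
$$
\rho_\la(\pm2)=\frac{\sqrt\la}\pi\int_0^\infty\!\sqrt t\,\phi(t)\,dt
+O(\la^{3/2})
=\frac{\Gamma(3/4)}{2\pi^{3/2}}\,N^{-1/4}+O(N^{-3/4})\,.
$$
By (\ref{eq-smooth}), $\nu(\pm2)$ differs from this by $O(N^{-1/2})$. This is
(\ref{eq-edge}), and the proof of Theorem~\ref{thm-main} is complete.
\hfill$\Box$

\vspace{.2cm}

\noindent The normalization $\EE|V_{ab}|^2=1$ is the one used in the
computations of \cite{BMR}. If instead each real and imaginary part is given
variance $1$, then $V/\sqrt2$ is the matrix above with $V_0$ of variance $1/2$.
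This case is covered as well. For $V_0$ of any fixed variance $v^2>0$, replace
$\la t$ by $v\la t$ in this section and translate $t$ by $2i/v$. The constants
then depend on $v$, and the coefficient in (\ref{eq-edge}) is multiplied by
$\sqrt v$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
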